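# Serial capacitated lot-sizing is strongly NP-hard with constant demand and stationary costs and capacities

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We give lower bounds for the serial capacitated economic lot-sizing problem with $T$ periods, $L$ levels and a stationary capacity at each level. When $L$ is part of the input, the problem is strongly NP-hard even if the demand is one unit in every period, all levels and periods share one set-up cost and one holding rate, and the capacities take at most five values. With one further level having its own costs and capacity, the same holds for the long-run average cost. If the demand may vary, two capacity values suffice. In that case the Exponential Time Hypothesis also excludes time $f(L)T^{o(L)}$, which is tight up to a constant factor in the exponent.

***Keywords:*** Capacitated Economic Lot-Sizing Problem; Serial Supply Chain; Constant Demand; Computational Complexity.

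## 1. Introduction

In the Serial Capacitated Economic Lot-Sizing Problem (SCLSP), a single item passes through $L$ levels on its way to a customer whose demand is known for $T$ periods. Each level can produce or receive a limited quantity per period. It pays for every lot and for the stock it carries. The aim is to meet the demand on time at minimum cost.

Piñeyro, Viera and Cancela [14] study the SCLSP with stationary capacities and non-speculative costs, and state a running time of $O(T^{3L})$. Their practical example consists of stationary set-up and linear costs, with holding rates that do not decrease downstream. They ask whether simpler cost functions admit a more efficient algorithm.

We show that the problem stays hard at the simplest end of this class. We call the costs *uniform* if every lot costs the same amount and every stocked unit costs 1 per period, whatever the level and the period. For stationary capacities and $L$ part of the input, we prove three results.

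- With uniform costs, two capacity values and varying demand, the SCLSP is strongly NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent of $T$ cannot be $o(L)$ (Theorem 1).
- With uniform costs and five capacity values, it is strongly NP-hard even when the demand is one unit in every period (Theorem 2).
- With unit demand, stationary non-speculative costs and six capacity values, minimizing the long-run average cost over all plans is strongly NP-hard (Theorem 3).

Theorem 2 is the main result. None of its data depend on time: an instance consists of a few numbers and the order in which five kinds of level appear in the chain. The proof lets the downstream levels turn the constant demand into a prescribed irregular pattern of orders, which the upstream levels must then serve.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the optimal solutions of a family of chains in terms of moving tokens. Section 5 proves the lower bounds, and Section 6 concludes.

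## 2. Literature Review

With one level, the problem is NP-hard for time-dependent capacities (Florian et al. [7]; Bitran and Yanasse [2]). It is solvable in $O(T^4)$ time for a stationary capacity and concave costs (Florian and Klein [6]).

The serial problem with concave costs is polynomial in both $T$ and $L$ without capacities (Zangwill [17]). Van Hoesel et al. [16] added a stationary capacity at the first level, and Hwang et al. [11] solved that model in $O(LT^8)$ time. Goisque and Rapine [9] gave an algorithm polynomial in $T$ and $L$ for batch deliveries, when batch sizes and capacities are stationary and equal at all levels.

For level-dependent capacities, the bound in [14] rests on listing, in $O(T^3)$ time, all plans of one level that consist of ascending capacity constrained sequences. There can be $2^{T-1}$ such plans: with unit demands and capacity $T$, every set of production periods containing period 1 gives one. We therefore do not rely on that bound.

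Ahmed et al. [1, Theorem 3.1] give a running time of $(LT)^{O(\gamma L)}$ for concave costs and $\gamma$ distinct capacities. They leave open the case of fixed $\gamma$ and varying $L$, to which all our finite-horizon instances belong.

The closest hardness results are those of Goisque [8], for the batch model with level-dependent batch sizes or capacities. We have not been able to consult those reductions, but we know of no published hardness result for the SCLSP in which costs, capacities and demand are all stationary. Serial problems with demands at intermediate levels are also NP-hard [1, 18].

Hardness under stationary data has been studied for joint replenishment, which has many items. For periodic policies, Schulz and Telha [15] gave a reduction from integer factorization, and Cohen-Hillel and Yedidsion [4] proved strong NP-hardness. Theorem 3 concerns one item and places no restriction on the policy.

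Our reductions start from the problem of deciding whether a graph with $N$ vertices has a clique of size $\kappa$. This problem is NP-hard, and W[1]-hard with parameter $\kappa$ [5]. Under ETH [10], it has no $f(\kappa)N^{o(\kappa)}$ algorithm for any computable $f$ (Chen et al. [3]). The first step of Proposition 3 is Marx's grid encoding of cliques [12]; see also [5].

## 3. Problem Statement

Level 1 is the supplier and level $L$ serves the customer. We use the following notation.

- $D_t\ge0$: demand in period $t$, with $D_{1t}=D_1+\dots+D_t$.
- $C^\ell$, $K^\ell$, $h^\ell$: capacity, set-up cost and holding rate of level $\ell$, with $K^\ell>0$ and $0\le h^1\le\dots\le h^L$.
- $x^\ell_t$: quantity entering level $\ell$ in period $t$. A positive quantity is called a *lot*.
- $X^\ell_t=x^\ell_1+\dots+x^\ell_t$, with $X^\ell_0=0$ and $X^{L+1}_t=D_{1t}$.

Let $\delta(x)=1$ for $x>0$ and $\delta(0)=0$. The problem is

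$$\min\ \sum_{\ell=1}^L\sum_{t=1}^T\left\{K^\ell\delta(x^\ell_t)+h^\ell\,(X^\ell_t-X^{\ell+1}_t)\right\}\tag{P}$$

subject to $0\le x^\ell_t\le C^\ell$ and $X^\ell_t\ge X^{\ell+1}_t$ for all $\ell$ and $t$. These costs satisfy conditions (8)–(10) of [14], so they are non-speculative in the sense of that paper. We write OPT for the optimal value.

For uniform costs, $K^\ell=K$ and $h^\ell=1$, and the objective becomes

$$K\cdot(\text{number of lots})+\sum_{t=1}^T(X^1_t-D_{1t}).\tag{1}$$

Replacing each $X^\ell_t$ by $\min\{X^\ell_t,D_{1T}\}$ preserves feasibility and does not increase the cost. We may thus assume $X^\ell_T=D_{1T}$, in which case the holding cost in (1) is at most $TD_{1T}$. Integer demands and capacities admit an integer optimal solution, since fixing the set-up periods leaves a minimum-cost flow problem [13].

## 4. The optimal solutions of alternating chains

Fix positive integers $M$ and $C$, and *ratios* $\theta_1,\dots,\theta_q\in(1,2]$. An *alternating chain* has uniform costs and the following capacities, listed from the customer upstream:

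$$C,\ C/\theta_1,\ C,\ C/\theta_2,\ \dots,\ C,\ C/\theta_q,\ C.$$

We also allow one extra level of capacity $C/2$ at the upstream end. The total demand is $MC$.

For $m=1,\dots,M$, let $\omega_m$ be the number of periods $t$ with $\lceil D_{1t}/C\rceil=m$. Put $R=2ML$. We call the demand *slow* if it is zero in the first $R$ periods and every $\omega_m$ is either zero or at least $R$.

For a ratio $\theta$, define $\rho_\theta(m)=\lceil m\theta\rceil-m\theta$. A set $A\subseteq\{1,\dots,M\}$ is *$\theta$-admissible* if $M\in A$ and $\rho_\theta$ is nondecreasing on $A$. These sets describe the multiples of $C$ at which a lot can end when a level uses as few lots as possible.

**Proposition 1.** Let $c=C/\theta$ and $\nu=\lceil M\theta\rceil$. Let $B=\{0=b_0<\dots<b_\nu=MC\}$ have consecutive gaps at most $c$. Then $A(B)=\{m\in\{1,\dots,M\}: mC\in B\}$ is $\theta$-admissible. Conversely, every $\theta$-admissible set is contained in $A(B)$ for some such $B$.

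**Proof.** The unused capacity $jc-b_j$ is nondecreasing in $j$, from $0$ to $c\rho_\theta(M)<c$. If $b_j=mC$, it follows that $j=\lceil m\theta\rceil$ and $jc-b_j=c\rho_\theta(m)$. Hence $A(B)$ is admissible.

Conversely, let $m<m'$ be consecutive elements of $A\cup\{0\}$, where $A$ is admissible. Then

$$c\,(\lceil m'\theta\rceil-\lceil m\theta\rceil)=(m'-m)C+c\,(\rho_\theta(m')-\rho_\theta(m))\ge(m'-m)C.$$

Divide $[mC,m'C]$ into $\lceil m'\theta\rceil-\lceil m\theta\rceil$ equal parts. Each has length at most $c$, and there are $\nu$ parts in total. ■

A *play* is a sequence $A_1,\dots,A_q$ in which $A_i$ is $\theta_i$-admissible. It moves tokens on the positions $1,\dots,M$. In step $i$, a token at $m$ *stays* if $m\in A_i$ and moves to $m+1$ otherwise. Let $e(m)$ be the final position of a token starting at $m$, and define

$$V=\min_{\text{plays}}\ \sum_{m=1}^M\omega_m\,(e(m)-m).\tag{2}$$

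Each step is a nondecreasing map on positions. Consequently, enlarging a set $A_i$ never increases a final position.

**Proposition 2.** Consider an alternating chain with slow demand and $K>TMC$, and put

$$Z=K\sum_{\ell=1}^L\lceil MC/C^\ell\rceil+\sum_{t=1}^T\left(C\lceil D_{1t}/C\rceil-D_{1t}\right).$$

There is a feasible solution with exactly $\lceil MC/C^\ell\rceil$ lots at every level $\ell$, and

$$Z+CV\le \mathrm{OPT}\le Z+CV+RMC.$$

**Proof.** For each level, consider a set $B^\ell$ of endpoints dividing $[0,MC]$ into $\lceil MC/C^\ell\rceil$ parts of length at most $C^\ell$. At a level of capacity $C$ or $C/2$, this set must consist of the multiples of the capacity. By Proposition 1, the sets at the levels of capacity $C/\theta_i$ define a play.

Put $Y^{L+1}_t=D_{1t}$, and let $Y^\ell_t$ be the least element of $B^\ell$ that is at least $Y^{\ell+1}_t$. Rounding $mC$ up in a set $B$ with gaps at most $C$, and then to a multiple of $C$, gives $mC$ if $mC\in B$ and $(m+1)C$ otherwise. The optional extra level changes nothing. Thus $Y^1_t=C\,e(\lceil D_{1t}/C\rceil)$, with $e(0)=0$, and

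$$K\sum_\ell\lceil MC/C^\ell\rceil+\sum_t(Y^1_t-D_{1t})=Z+C\sum_m\omega_m(e(m)-m).\tag{3}$$

For the upper bound, use Proposition 1 to choose sets $B^\ell$ whose play contains an optimal play, step by step. This play is also optimal. The values $Y^\ell_t$, $\ell\le L$, change only in periods in which $\lceil D_{1t}/C\rceil$ increases. Since the demand is slow, the windows $\{t-R+1,\dots,t\}$ ending at these periods are disjoint and lie within the horizon.

In each window, raise $X^\ell$ from $Y^\ell_{t-1}$ to $Y^\ell_t$ through the successive elements of $B^\ell$. Execute one lot per period, first those of level 1, then those of level 2, and so on. The window is long enough because the whole chain has at most $2ML=R$ lots. Each level finishes before the next starts, so $X^\ell\ge X^{\ell+1}$ throughout for $\ell<L$. Also $X^L\ge Y^L$, so the demand is met.

Outside the windows, $X^1=Y^1$. Within the window ending at $t$, their difference is at most $Y^1_t-Y^1_{t-1}$. The cost therefore exceeds (3) by at most $RMC$.

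For the lower bound, every level needs at least $\lceil MC/C^\ell\rceil$ lots. The solution just built attains these numbers and has holding cost at most $TMC<K$, so an optimal solution attains them too. For an optimal solution take $B^\ell=\{X^\ell_t:0\le t\le T\}$. Induction from level $L$ upstream gives $X^\ell_t\ge Y^\ell_t$. By (1) and (3), its cost is at least $Z+CV$. ■

## 5. Lower bounds for the SCLSP under stationary costs

### 5.1. An auxiliary selection problem

We are given an integer $k$ and $J$ distinct integer points $(u_j,v_j)$ with $v_j\ge0$. Point $j$ has a *release step* $i_j\in\{1,\dots,k\}$ and a positive integer weight $w_j$. A set of points is *increasing* if any two of them are comparable in the componentwise order.

A *selection* is a sequence of increasing sets $Q_1,\dots,Q_k$ such that every point of $Q_i$ either is released at step $i$ or belongs to $Q_{i-1}$, where $Q_0=\emptyset$. Its *gain* is $\sum_i\sum_{j\in Q_i}w_j$. Let $\Gamma$ be the maximum gain.

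**Proposition 3.** Given a simple graph with $N$ vertices and an integer $2\le\kappa\le N$, we can construct in polynomial time a selection instance with $k=3\kappa$, and an integer $\Gamma^*$, such that $\Gamma\ge\Gamma^*$ if and only if the graph has a clique of size $\kappa$. The number of points and all numerical data are bounded by a fixed polynomial in $N$.

**Proof.** We encode the clique by constraints on a grid. Heavy points will force each $Q_i$ to follow a staircase, and light points will test the constraints where consecutive staircases cross.

*The constraints.* Take a variable for each $(\alpha,\beta)\in\{1,\dots,\kappa\}^2$, whose value is an ordered pair of vertices. A value is legal if its vertices are equal when $\alpha=\beta$, and adjacent when $\alpha\ne\beta$. The constraint between $(\alpha,\beta)$ and $(\alpha,\beta+1)$ requires legal values with the same first vertex. The constraint between $(\alpha,\beta)$ and $(\alpha+1,\beta)$ requires legal values with the same second vertex. All constraints can be satisfied exactly when there is a clique of size $\kappa$, which is read from the diagonal.

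Let $E$ be the number of constraints, and number the values $1,\dots,n$, where $n=N^2$. Rename $(\alpha,\beta)$ as $(i,z)=(\alpha+\beta,\ \alpha-\beta+2\kappa)$. Add unconstrained variables so that every $(i,z)\in\{1,\dots,k\}^2$ with $i+z$ even is a variable. Each constraint now joins some $(i,z)$ to $(i',z+1)$, with $|i-i'|=1$.

*The gates.* Put $\Delta=kn$ and $o(i,a)=(i-1)n+a$. The number $o(i,a)\in\{1,\dots,\Delta\}$ determines both $i$ and $a$. Define

$$d_{-2}=(-4,0),\quad d_{-1}=(-2,0),\quad d_0=(0,0),\quad d_1=(0,2),\quad d_2=(0,4),\quad d_3=(1,5).$$

For $1\le i\le k$ and $1\le g\le3k+2$, write uniquely $g=3z+\varepsilon$ with $z\equiv i\pmod 2$ and $-2\le\varepsilon\le3$. For every value $a$, create the *gate*

$$P(i,g,a)=\Delta\big((3z,3z)+d_\varepsilon\big)+o(i,a)\,(-1,1),$$

released at step $i$. Its coordinates sum to $2g\Delta$. Its second coordinate is positive and, modulo $\Delta$, determines $(i,a)$. The gates are therefore distinct.

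From $g$ to $g+1$, the vector $(3z,3z)+d_\varepsilon$ grows by $(2,0)$, $(0,2)$ or $(1,1)$. Accordingly, $P(i,g,a)\le P(i,g+1,a')$ holds

$$\begin{cases}\text{if and only if }a\le a', & \varepsilon\in\{-2,-1\},\\ \text{if and only if }a\ge a', & \varepsilon\in\{0,1\},\\ \text{always}, & \varepsilon\in\{2,3\}.\end{cases}\tag{4}$$

*The tests.* For every constraint between $(i,z)$ and $(i',z+1)$, and every pair of values $(a,a')$ satisfying it, create the *test point*

$$\big(3z\Delta-o(i,a),\ (3z+3)\Delta+o(i',a')\big),\tag{5}$$

released at step $\min\{i,i'\}$. Its coordinate sum lies strictly between those of the gates with $g=3z+1$ and $g=3z+2$. The point determines $z,i,a,i',a'$, so all points are distinct.

Let $a(\cdot,\cdot)$ be an assignment of values to the variables. Say that step $s$ *follows* the assignment if its gates form an increasing set with one gate $P(s,g,\cdot)$ for each $g$, using the value $a(s,z)$ at $g=3z-2,\dots,3z+2$ for every variable $(s,z)$. We claim that (5) is comparable with all these gates if and only if

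$$s=i\ \text{ and }\ a(i,z)=a,\qquad\text{or}\qquad s=i'\ \text{ and }\ a(i',z+1)=a'.\tag{6}$$

Indeed, comparability means lying between the gates with $g=3z+1$ and $g=3z+2$. If $s\equiv z\pmod2$, put $o=o(s,a(s,z))$. The two gates are

$$(3z\Delta-o,\ (3z+2)\Delta+o)\quad\text{and}\quad(3z\Delta-o,\ (3z+4)\Delta+o),$$

and (5) lies between them exactly when $o=o(i,a)$. Otherwise put $o=o(s,a(s,z+1))$. The two gates are

$$((3z-1)\Delta-o,\ (3z+3)\Delta+o)\quad\text{and}\quad((3z+1)\Delta-o,\ (3z+3)\Delta+o),$$

and (5) lies between them exactly when $o=o(i',a')$. This proves (6). In both cases, the test points between the two gates lie on a vertical or horizontal segment, so they are mutually comparable.

*The weights.* Let $\mu(i,z,a)\le2n$ count the test points released at step $i$ whose pair gives the value $a$ to the variable $(i,z)$. Put $H=10nkJ$. Test points have weight 1. The gate $P(i,3z+\varepsilon,a)$ has weight $iH^2$, with the following corrections when $1\le z\le k$:

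- add $aH$ if $\varepsilon=\pm2$;
- subtract $2aH+\mu(i,z,a)$ if $\varepsilon=0$.

All weights are positive. Set $\Gamma_2^*=(3k+2)k(k+1)/2$ and $\Gamma^*=H^2\Gamma_2^*+E$.

*The equivalence.* Suppose a selection has gain at least $\Gamma^*$. Grouping the terms of the weights, write its gain as $H^2\Gamma_2+H\Gamma_1+\Gamma_0$. These three coefficients are integers, and $|\Gamma_1|,|\Gamma_0|\le2nkJ=H/5$.

The set $Q_i$ has at most one gate for each $g$, and that gate is released no later than step $i$. Hence $\Gamma_2\le\Gamma_2^*$. Reaching $\Gamma^*$ forces equality, so $Q_i$ has exactly one gate for each $g$, released at step $i$.

For a variable $(i,z)$, let $a_\varepsilon$ be the value used at $g=3z+\varepsilon$. By (4),

$$a_{-2}\le a_{-1}\le a_0\ge a_1\ge a_2.$$

This variable contributes $a_{-2}-2a_0+a_2\le0$ to $\Gamma_1$. Reaching $\Gamma^*$ forces $\Gamma_1=0$, so the five values coincide. All steps therefore follow one assignment.

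By (6), test points chosen at their release steps contribute at most $\sum_{(i,z)}\mu(i,z,a(i,z))$. The gates subtract exactly this amount. A test point can be chosen at a later step only if it was chosen at its release step. By (6), this happens at most once, and only if both of its values agree with the assignment. Thus $\Gamma_0$ is at most the number of satisfied constraints. Since $\Gamma_0\ge E$, all constraints are satisfied.

Conversely, let every step follow a satisfying assignment, using the value 1 at the remaining gates. These sets are increasing by (4). Add every test point permitted by (6) at its release step, and keep for one more step those whose two values agree with the assignment. This is a selection of gain $\Gamma^*$. The size bounds follow from the construction. ■

### 5.2. Two capacity values

Fix an instance from Proposition 3 and number its points in lexicographic order. A set of points is then increasing exactly when $v_j$ is nondecreasing in $j$ on that set. Define

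$$\bar w=\sum_jw_j,\qquad W=1+\max_jv_j,\qquad p=16k^2\bar wW+1,\qquad\theta=\frac{p+W}{p}.$$

The number $p$ is odd, coprime to $W$, and at least $(k+1)W$. Put

$$r(m)=p\,\rho_\theta(m)=(-mW)\bmod p.$$

On any $p$ consecutive integers, $r$ takes every value in $\{0,\dots,p-1\}$. A *placement* is a sequence of positive integers $m_1<\dots<m_J<M$, with consecutive differences greater than $k$, such that

$$r(m_j)=(i_j-1)W+v_j\quad(1\le j\le J),\qquad r(M)=W-1.\tag{7}$$

**Proposition 4.** Given a placement, put token $j$ at $m_j$ and make $k$ steps of ratio $\theta$. Let $s_j$ be the number of steps in which token $j$ stays. The maximum of $\sum_jw_js_j$ over all plays is $\Gamma$.

**Proof.** The tokens keep their strict order and do not reach $M$. A token can stay at $m$ only if $r(m)\le r(M)=W-1$, and each move lowers its residue by $W$ modulo $p$.

Token $j$ must therefore move in the first $i_j-1$ steps. It begins step $i_j$ with residue $v_j$ and keeps this residue as long as it stays. After $s$ further moves, with $1\le s\le k$, its residue is $p+v_j-sW\ge W$, so it cannot stay again.

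The tokens that can stay in step $i$ are thus those released at step $i$ and those that stayed in step $i-1$. The positions of a set of such tokens, together with $M$, form an admissible set exactly when their values $v_j$ are nondecreasing. The possible sequences of sets of staying tokens are therefore precisely the selections. ■

**Theorem 1.** Consider the SCLSP with uniform costs, $K=T^2+1$, integer demands of total at most $T$, and stationary capacities taking two integer values not exceeding $T$. With $L$ part of the input, it is strongly NP-hard, and it is W[1]-hard with parameter $L$. Under ETH, it has no $f(L)T^{o(L)}$ algorithm for any computable $f$.

**Proof.** Choose $m_j\in[2pj,\,2pj+p)$ and $M\in[2p(J+1),\,2p(J+1)+p)$ satisfying (7). This is a placement. Take the alternating chain with $C=p+W$ and $k$ ratios equal to $\theta$, without the extra level. Its capacities are $p+W$ and $p$, and $L=6\kappa+1$.

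Put $G=RM+1$. Let the cumulative demand be zero for $R$ periods, then $m_jC$ for $Gw_j$ periods for $j=1,\dots,J$, and finally $MC$ for $G$ periods. This demand is slow. Also $MC<M^2<T$, so $K>TMC$.

Proposition 4 gives $V=G(k\bar w-\Gamma)$. Since $RMC<CG$, Proposition 2 yields

$$\Gamma=k\bar w-\left\lfloor\frac{\mathrm{OPT}-Z}{CG}\right\rfloor .$$

Hence $\Gamma\ge\Gamma^*$ is equivalent to a threshold condition on OPT. The horizon and all numbers are bounded by a fixed polynomial in $N$, and $L$ is linear in $\kappa$. The claims follow from Proposition 3 and the results on cliques quoted in Section 2. ■

The algorithm of [1] solves this case in $(LT)^{O(L)}$ time, so the order of the exponent is tight. The number of capacities is also the least possible, unless P = NP. With one capacity and uniform costs, copying the plan of a level with the fewest lots to all levels does not increase (1). The problem then reduces to one level with set-up cost $LK$.

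### 5.3. Constant demand

Unit demand corresponds to one token of the same weight at every position. We now use additional levels to gather these tokens into piles of prescribed sizes and positions.

Let $M=2S$. For the ratio $(M+1)/M$, the function $\rho$ vanishes only at $M$, so the only admissible set is $\{M\}$. We call this a *shift* step. For the ratio $(S+1)/S$, it vanishes only at $S$ and $M$, so the admissible sets are $\{M\}$ and $\{S,M\}$. We call this a *hold* step. Enlarging a set never increases the sum in (2), so we may assume that every hold step uses $\{S,M\}$. Table 1 shows how these steps form piles.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Start | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Hold | | 1 | 1 | 1 | 1 | 2 | | 1 | 1 | 1 | 1 | 2 |
| Hold | | | 1 | 1 | 1 | 3 | | | 1 | 1 | 1 | 3 |
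| Shift | | | | 1 | 1 | 1 | 3 | | | 1 | 1 | 4 |
| Hold | | | | | 1 | 2 | | 3 | | | 1 | 5 |
| Shift | | | | | | 1 | **2** | | **3** | | | 6 |

Table 1. Token counts while forming piles of sizes 3 and 2, with $S=6$.

**Theorem 2.** With $L$ part of the input, the SCLSP is strongly NP-hard even if $D_t=1$ for all $t$, the costs are uniform with $K=T^2+1$, and the stationary capacities take at most five integer values not exceeding $T$. This holds with $T$ written in unary.

**Proof.** Keep $\bar w,W,p,\theta$ and $r$ from Section 5.2, and put

$$U=2\left(pkJ+k^2W+2k^2(J+3)\right).$$

Let $M=2S$ be the least even integer with $S\ge U\bar w+(J+1)p+k+1$ and $r(M)=W-1$. Since $p$ is odd and $k+1\le p$, it exists and satisfies

$$M\le2U\bar w+2(J+3)p.\tag{8}$$

Choose successively integers $\lambda_0\in[0,p)$ and $\lambda_j\in[Uw_j,\,Uw_j+p)$ for $1\le j<J$, so that the positions

$$m_j=S+1+\lambda_0+\dots+\lambda_{j-1}$$

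satisfy (7). Put $\lambda_J=Uw_J$ and $\Lambda=\lambda_0+\dots+\lambda_J$. Then $\Lambda\le U\bar w+Jp<S-k-1$. As $U>k$, the numbers $m_1,\dots,m_J,M$ form a placement.

*Forming the piles.* Start with one token at every position. For $j=J,J-1,\dots,1$, make a run of $\lambda_j-1$ hold steps followed by one shift step. Then make $\lambda_0$ shift steps.

Since $\Lambda<S$, one new token reaches $S$ in each of these $\Lambda$ steps. Run $j$ therefore begins with one token at $S$, gathers $\lambda_j$ tokens there, and sends this pile to $S+1$. The pile moves in each of the remaining $\lambda_{j-1}+\dots+\lambda_0$ steps and arrives at $m_j$.

Call all other tokens *loose*. They have never stayed at a position below $M$, so those that have not reached $M$ occupy distinct positions.

*Recovering the gain.* Append $k$ steps of ratio $\theta$, so that $q=\Lambda+k$. Let $V'$ be the minimum total displacement of all $M$ tokens. Let $V_0$ be the total displacement when the last $k$ steps all use $\{M\}$; it is computable by simulation.

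Any play has total displacement $V_0-\sum_{j=1}^J\lambda_js_j-\eta$. Here $s_j$ counts the stays of pile $j$ in the last $k$ steps. The term $\eta$ is nonnegative and is at most the number of stays of loose tokens below $M$ in those steps.

Between consecutive elements of a $\theta$-admissible set, either $r$ increases or the position increases by at least $p$. The first happens at most $W-1$ times, so the set has at most $W+M/p$ elements. At the start of each of the last $k$ steps, a position below $M$ holds at most $k$ loose tokens. Hence, by (8) and $p>16k^2\bar w$,

$$\eta\le k^2(W+M/p)\le k^2W+2k^2(J+3)+U/8.$$

Also $0\le\sum_{j=1}^J(\lambda_j-Uw_j)s_j\le pkJ$. Proposition 4 now gives

$$U\Gamma\le V_0-V'\le U\Gamma+5U/8,\qquad\text{so}\qquad\Gamma=\lfloor(V_0-V')/U\rfloor.\tag{9}$$

*The lot-sizing instance.* Take the alternating chain with these $q$ ratios and with the extra level. Thus $L=2q+2$ and $R=2ML$. Put

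$$C=2R(M+1)(S+1)(p+W),\qquad T=MC+C/2,\qquad K=T^2+1.$$

The capacities are the integers

$$C,\qquad\frac{CM}{M+1},\qquad\frac{CS}{S+1},\qquad\frac{Cp}{p+W},\qquad\frac C2.$$

Let $I$ be the instance with demand 1 in each of the $T$ periods. Let $I'$ have the same levels and costs, with $C/2-1$ periods of zero demand followed by $MC$ periods of unit demand.

The demand of $I'$ is slow, with $\omega_m=C$ for every $m$. Its value (2) is therefore $V=CV'$. Since $RM<C$, Proposition 2 gives

$$V'=\left\lfloor(\mathrm{OPT}(I')-Z)/C^2\right\rfloor,\tag{10}$$

where $Z$ is computed for $I'$.

*The first period.* Deleting period 1 maps the solutions of $I$ with $x^\ell_1=C/2$ for all $\ell$ bijectively onto the solutions of $I'$. It lowers the cost by the constant $LK+\sum_{t=1}^{C/2}(C/2-t)$. We show that every optimal solution of $I$ has this form.

Every feasible solution of $I$ satisfies

$$1\le x^L_1\le\dots\le x^1_1\le C/2.$$

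Level $\ell$ therefore needs at least $1+\lceil MC/C^\ell\rceil$ lots. Proposition 2, applied to $I'$, shows that these numbers can be attained simultaneously, with holding cost at most $T^2<K$. An optimal solution thus attains them all. In particular, level $L$ has only $M$ lots after period 1, so $x^L_1\ge T-MC=C/2$. This forces $x^\ell_1=C/2$ at every level, and

$$\mathrm{OPT}(I)=\mathrm{OPT}(I')+LK+\sum_{t=1}^{C/2}(C/2-t).\tag{11}$$

By (9)–(11), the condition $\Gamma\ge\Gamma^*$ is equivalent to a threshold condition on $\mathrm{OPT}(I)$, with a threshold computable in polynomial time. All numbers, including $L$ and $T$, are polynomial in $N$. Proposition 3 completes the proof. ■

The optimal values of these instances are polynomially bounded integers. This class therefore has no fully polynomial approximation scheme unless P = NP.

### 5.4. The long-run average cost

Now let the demand be 1 in every period $t\ge1$, with zero initial stock. The *average cost* of a feasible plan is the limit superior of its cost in the first $t$ periods divided by $t$. Plans need not be periodic.

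**Theorem 3.** With the number of levels part of the input, computing the minimum average cost is strongly NP-hard for unit demand, stationary capacities taking at most six values, and stationary costs as in (P). All levels except the supplier may be required to share one set-up cost and one holding rate.

**Proof.** Take an instance $I$ from Theorem 2, with horizon $T$ and optimal value $F$. Sending one unit through all levels in each period shows that $F\le LKT$. Put $h=2LKT$.

Add a new supplier, level 0, with capacity $T$, set-up cost $hT^2/2$ and holding rate $h$. Raise the holding rates of all other levels to $h+1$. The cost is the sum of the old objective (1) for levels $1,\dots,L$ and

$$\frac{hT^2}{2}\cdot(\text{number of lots at level }0)+h\sum_t(X^0_t-t).\tag{12}$$

For a positive integer $\nu$, consider an integer optimal solution over $\nu T$ periods, with total production $\nu T$. Take a lot of size $z$ at level 0, preceded by lots of total size $b$. It is produced in some period $b+1-\tau$, with $\tau\ge0$ an integer. Its contribution to (12) is

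$$\frac{hT^2}{2}+h\left(\frac{z(z-1)}2+z\tau\right)=hz\left(T-\frac12\right)+h\left(\frac{(T-z)^2}{2}+z\tau\right).$$

If $z\ne T$ or $\tau>0$, the last term is at least $h/2\ge F$.

If $z=T$ and $\tau=0$, then $X^0_b=b$, so all levels are empty at the end of period $b$. In periods $b+1,\dots,b+T$, levels $1,\dots,L$ then carry out a feasible solution of $I$, which contributes at least $F$ to (1). These intervals are disjoint for different lots.

Level 0 has at least $\nu$ lots. The cost over $\nu T$ periods is therefore at least $\nu\big(hT(T-\tfrac12)+F\big)$, and the same bound holds for the first $\nu T$ periods of any infinite plan. It is attained by producing $T$ units at level 0 every $T$ periods and repeating an optimal solution of $I$. The minimum average cost is thus

$$h\left(T-\tfrac12\right)+F/T.$$

This value determines $F$, and all data remain polynomially bounded. ■

## 6. Conclusions and future research

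The assumptions of [14], non-speculative costs and stationary capacities, cannot give an algorithm polynomial in both $T$ and $L$ unless P = NP. This remains true for uniform costs, unit demand and five capacity values. For varying demand and two capacity values, ETH excludes any exponent $o(L)$, and the algorithm of [1] attains an exponent linear in $L$.

The reduction for constant demand uses polynomially many levels to form the piles, so it does not give the same bound on the exponent. We leave open whether that case can be solved in $f(L)T^{O(1)}$ time, and whether it is hard with two, three or four capacity values. It would also be of interest to prove Theorem 3 with the same costs at every level, including the supplier.

## References

[1] Ahmed S, He Q, Li S, Nemhauser GL. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. SIAM Journal on Optimization 2016;26(4):2059–2079. Numbering as in arXiv:1602.08515.

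[2] Bitran GR, Yanasse HH. Computational complexity of the capacitated lot size problem. Management Science 1982;28(10):1174–1186.

[3] Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 2006;72(8):1346–1367.

[4] Cohen-Hillel T, Yedidsion L. The periodic joint replenishment problem is strongly NP-hard. Mathematics of Operations Research 2018;43(4):1269–1289.

[5] Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S. Parameterized Algorithms. Springer; 2015.

[6] Florian M, Klein M. Deterministic production planning with concave costs and capacity constraints. Management Science 1971;18(1):12–20.

[7] Florian M, Lenstra JK, Rinnooy Kan AHG. Deterministic production planning: algorithms and complexity. Management Science 1980;26(7):669–679.

[8] Goisque G. Doctoral thesis on capacitated multi-level lot-sizing. Université de Lorraine; 2017.

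[9] Goisque G, Rapine C. Polynomial time algorithm for multi-level in series capacitated lot-sizing problems with constant batch size. International Workshop on Lot Sizing; 2016. hal-01522801.

[10] Impagliazzo R, Paturi R. On the complexity of k-SAT. Journal of Computer and System Sciences 2001;62(2):367–375.

[11] Hwang HC, Ahn HS, Kaminsky P. Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. Operations Research 2013;61(2):469–482.

[12] Marx D. On the optimality of planar and geometric approximation schemes. Proceedings of FOCS; 2007, pp. 338–348.

[13] Nemhauser GL, Wolsey LA. Integer and Combinatorial Optimization. Wiley; 1988.

[14] Piñeyro P, Viera O, Cancela H. An algorithm for the serial capacitated economic lot-sizing problem with non-speculative costs and stationary capacities. Reporte Técnico RT 10-10, Universidad de la República; 2010.

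[15] Schulz AS, Telha C. Approximation algorithms and hardness results for the joint replenishment problem with constant demands. Proceedings of ESA; 2011, pp. 628–639.

[16] van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM. Integrated lot sizing in serial supply chains with production capacities. Management Science 2005;51(11):1706–1719.

[17] Zangwill WI. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. Management Science 1969;15(9):506–527.

[18] Zhao M, Zhang M. Multiechelon lot sizing: new complexities and inequalities. Operations Research 2020;68(2):534–551.
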